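# Sharp Bounds on the Value of Foresight in Scheduling Many Deferrable Demands with Colocated Stochastic Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an operator can lose by not knowing future supply. The operator serves any number of divisible, rate-limited deferrable demands, together with price-responsive nondeferrable demand, from colocated generation and the grid under net energy metering. We give an explicit policy that uses neither forecasts nor training. On every sample path, its loss relative to a clairvoyant scheduler is at most $1/e$ of the price spread per unit of deferrable energy, the spread being the highest import rate minus the lowest export rate. The constant $1/e$ is optimal, even with a time-invariant tariff, no nondeferrable demand, identical chargers, all demands present at the start, and a known Markov supply. The instances that show this have very long horizons. If each demand's window is $m\ge2$ times its full-rate service time, the guarantee improves to $(1-1/m)^m$. This is optimal over concave utilities and Markov supplies when the tariff is time invariant and $m$ and the service time are integers.

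## I. Introduction

Preemptive deadline scheduling with known capacity was understood early, through the work of McNaughton [3] and Horn [4]. A site that charges electric vehicles (EVs) or runs computing jobs from its own distributed generation (DG) faces the same problem, except that its free capacity is revealed one interval at a time.

Jeon, Tong, and Zhao [1] found a case in which the missing information costs nothing. With one deferrable demand, no other load, and a time-invariant net energy metering (NEM) tariff, it is optimal on every sample path to use the available DG and postpone imports as long as possible. Once price-responsive demand is added, their procrastination thresholds depend on the law of the supply, and they learn the thresholds from data. They leave open a tractable treatment of several simultaneous deferrable demands.

This paper determines how much of the distribution-free guarantee survives. We find the largest possible value of perfect foresight, and we construct a simple policy that never loses more.

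### A. Related works

With rate limits and different deadlines, no causal policy is optimal on every sample path [5], although one exists when all demands share a window [6]. Later work gives priority rules [7], index policies [8], and guarantees under resource augmentation [9]. For many demands under NEM, [2] finds the optimal decisions when the site imports or exports, and gives a pricing rule that is asymptotically optimal under traffic conditions. In the net-zero zone, the optimal allocation of DG is left to the Bellman equation.

Allocating DG among demands is a special case of fractional online matching. In general graphs the optimal ratio is $1-1/e$ [10], [11] (see [13] for a recent Bayesian proof), and it is $1-(1-1/K)^K$ with $K$ arrival batches [12]. The achievability of $1-1/e$ is therefore not new. The hard instances, however, choose which demands each unit of supply may serve, whereas DG is available to every active demand. Ebenlendr and Sgall [14] obtained the same constant for a different problem with interval structure, in which unit jobs must be assigned start times on arrival. Our lower bound uses their idea of recursing on subintervals. Its new ingredient is that rate limits can create the required restrictions.

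A single demand facing bounded prices is a one-way trading problem [16]. Without a rate limit, the minimax regret over $n$ periods is $(1-1/n)^n$ [15], [17], and our single-demand lower bound adapts the extremal martingale of Hill and Kertz [15]. With a rate limit that requires $p$ periods of service, the best competitive ratio we know of [19] is the unconstrained ratio for $n-p+1$ periods. We replace $n-p+1$ by $n/p$.

Our policy builds on three earlier ideas: trading just enough to maintain a guarantee [16], [18], recording the best values seen so far [20], and clearing an internal price between the NEM rates [21].

### B. Summary of results and contributions

First, we give a policy for any number of demands, arbitrary arrivals and supply, concave utilities, and time-varying NEM rates. Each demand responds in closed form to one internal price. The regret on every sample path is bounded by a sum of one explicit term per demand (Theorem 1).

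Second, we show that this term is the exact minimax regret in the model of [1], taken over utilities and Markov supplies, when the tariff is time invariant and a divisibility condition holds (Theorem 2).

Third, we show that the limiting constant $1/e$ is forced by deadlines and rate limits alone (Theorem 3). Neither a fixed forecast horizon nor a fixed increase in charging speed lowers it.

Two consequences follow. The optimal competitive ratio for DG self-consumption is exactly $1-1/e$. The optimal ratio for rate-limited one-way trading is determined under the same divisibility condition.

### C. Mathematical notations

Vectors are in boldface, $\mathbf 1$ is the all-ones vector, and $[x]^+=\max\{x,0\}$. We write
$$\kappa(\rho)=(1-\rho)^{1/\rho}\quad(0<\rho\le1),\qquad \kappa(0)=1/e.$$
Since $\ln\kappa(\rho)=-\sum_{k\ge0}\rho^k/(k+1)$, the function $\kappa$ is decreasing.

## II. Problem Formulation

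We use the model of [1] with any finite number of deferrable demands.

### A. Supply and costs

In interval $t=1,\dots,T$, the operator observes the DG $g_t\ge0$. It then chooses the nondeferrable consumption $\mathbf 0\le\mathbf d_t\le\bar{\mathbf d}$ and the service $v_{it}$ of each deferrable demand $i$. The net consumption and the payment are
$$z_t=\sum_i v_{it}+\mathbf 1^\top\mathbf d_t-g_t,\qquad P_t(z_t)=\max\{\pi_t^+z_t,\ \pi_t^-z_t\}.$$
Imports and exports are unlimited.

### B. Demand and benefits of consumption

Nondeferrable consumption yields utility $U_t(\mathbf d_t)$. Deferrable demand $i$ has a window of $n_i$ consecutive intervals ending at $T_i$, an energy request $y_i>0$, and a rate limit $\bar v_i$. These are revealed on arrival. A schedule is feasible if $0\le v_{it}\le\bar v_i$ in the window, $v_{it}=0$ outside it, and $\sum_t v_{it}=y_i$.

Let $y_{it}$ be the energy remaining at the start of interval $t$, and let $\theta_{it}=(T_i-t)\bar v_i$ be the procrastination threshold of [1]. The services that keep completion possible form the interval
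$$J_{it}=\big[\,[y_{it}-\theta_{it}]^+,\ \min\{\bar v_i,y_{it}\}\,\big].$$

A demand offers little choice if it is small or if it nearly fills its window. We therefore define its *flexible energy* and *flexible fraction* by
$$f_i=\min\{y_i,\ n_i\bar v_i-y_i\},\qquad \rho_i=\frac{f_i}{n_i\bar v_i}\le\frac12 .$$

### C. Regret and the value of foresight

The surplus of a schedule is $W=\sum_t\big(U_t(\mathbf d_t)-P_t(z_t)\big)$. Let $W^*$ be its maximum when the whole realization is known in advance. We call $W^*-W$ the *regret*. For a given stochastic model, the *value of foresight* is
$$\mathrm{VoF}=\inf\ \mathbb E[W^*-W],$$
where the infimum is over causal, possibly randomized, policies that know the model. A bound on the regret of a policy also bounds its gap to the optimal causal policy.

A policy has *lookahead* $h$ if it also observes $g_{t+1},\dots,g_{t+h}$ in interval $t$. As in [1], Markov processes may be nonhomogeneous.

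### D. Model assumptions

- **A1)** Each $U_t$ is continuous and concave.
- **A2)** The rates satisfy $0\le\pi^-\le\pi_t^-\le\pi_t^+\le\pi^+$ for known constants $\pi^\pm$, with spread $\Delta:=\pi^+-\pi^->0$.
- **A3)** Each demand satisfies $y_i\le n_i\bar v_i$.

The tariff is *time invariant* if $\pi_t^\pm=\pi^\pm$ for all $t$. Our policy does not need $U_t$ or $\pi_t^\pm$ before interval $t$.

In [1], a demand may be left incomplete at a marginal penalty above every import rate. Importing the shortfall at the last moment is then cheaper, so requiring completion changes neither the causal nor the clairvoyant optimum.

## III. Structure of the Scheduling Policy

### A. One demand facing a price

Consider first a demand that must buy $f$ units at rate at most $\bar v$. A price $\nu\in[\pi^-,\pi^+]$ offers the normalized discount
$$u(\nu)=(\pi^+-\nu)/\Delta\in[0,1].$$
A clairvoyant buyer collects the $f$ best units of discount in the window. The demand keeps track of this benchmark in a *ledger*.

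A ledger of size $f$ and floor $r\in(0,1]$ is a nondecreasing function $w:[0,f]\to[r,1]$, initially equal to $r$. Put $b=\min\{\bar v,f\}$. When offered the discount $u$, the ledger requests
$$x(u)=\int_0^b\Big[1-\frac{w(s)}{u}\Big]^+ds,\qquad x(0)=0. \tag{1}$$
Once $u$ is final, the ledger is *updated*: $w(s)$ is replaced by $\max\{w(s),u\}$ for $s\le b$, and the values are sorted again.

If $f=p\bar v$ for an integer $p$, the ledger lists the $p$ largest discounts so far, padded with $r$. The request is then $\bar v[1-w_{\min}/u]^+$. The discount earned, $ux(u)$, equals the increase in the ledger total, so the buyer stays within $rf$ of the clairvoyant. Lemma 1 shows that a floor of $\kappa(f/(n\bar v))$ keeps the total requested over $n$ intervals at most $f$.

### B. Joint scheduling

Demand $i$ keeps a ledger of size $f_i$ and floor $\kappa(\rho_i)$, with request function $x_i$.

- If $f_i=y_i$, the demand is *light*. At price $\nu$ it requests $x_i(u(\nu))$, and its ledger is updated with $u(\nu)$.
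- Otherwise it is *heavy*, and its ledger schedules idle capacity. It requests $\bar v_i-x_i(1-u(\nu))$, and its ledger is updated with $1-u(\nu)$.

Let $v_{it}(\nu)$ be the point of $J_{it}$ nearest to the request. This is continuous and nonincreasing in $\nu$. In each interval, the **ledger policy** takes three steps.

1. *Clear.* Find $\nu_t\in[\pi_t^-,\pi_t^+]$ and a maximizer $\mathbf d_t$ of $U_t(\mathbf d)-\nu_t\mathbf 1^\top\mathbf d$ such that, with $v_{it}=v_{it}(\nu_t)$,
$$z_t>0\Rightarrow\nu_t=\pi_t^+,\qquad z_t<0\Rightarrow\nu_t=\pi_t^-. \tag{2}$$
2. *Procrastinate.* If $z_t>0$ and $\nu_t=\pi^+$, lower the services within the intervals $J_{it}$ until $z_t=0$ or all are minimal. If $z_t<0$ and $\nu_t=\pi^-$, raise them until $z_t=0$ or all are maximal.
3. *Record.* Apply the decisions and update the ledgers at price $\nu_t$.

Step 1 is a monotone scalar search. A ledger has at most two steps on $(0,b)$, so each trial price costs a constant amount of work per active demand.

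Under a time-invariant tariff, Step 2 gives the three-zone form of [1], [2]. The site imports only when every service is minimal, and it exports only when every service is maximal. With one deferrable demand and no other load, this is the procrastination policy of [1]. With many demands, the ledgers decide the net-zero zone.

**Theorem 1 (Regret of the ledger policy).** *Under A1–A3, the ledger policy is well defined and meets every deadline. For every realization of supply and arrivals,*
$$W^*-W\ \le\ \Delta\sum_i\kappa(\rho_i)f_i\ \le\ \frac{\Delta}{e}\sum_i f_i. \tag{3}$$

Each term of (3) depends only on the spread and on its own demand. It is also unchanged when the control intervals are made shorter. All proofs are in the appendices.

## IV. Limits of Causal Scheduling

### A. One deferrable demand with nondeferrable demand

Price-responsive consumption allows the marginal cost of charging to take any value between the NEM rates. This suffices to make (3) tight.

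**Theorem 2 (Exact value for one demand).** *Let the tariff be time invariant. Consider one demand with a window of $n$ intervals and flexible energy $f=p\bar v$. Suppose that $p\ge1$, $m\ge2$, and $h\ge0$ are integers with $n\ge mp+(m-1)h$. For every $\epsilon>0$, there are a quadratic utility and a finite-state Markov DG process under which every policy with lookahead $h$ has*
$$\mathbb E[W^*-W]\ \ge\ \Delta\,(1-1/m)^m f-\epsilon .$$

For $h=0$ and $n=mp$, this matches (3), so the ledger policy is minimax optimal. For other $n$, taking $m=\lfloor n/p\rfloor$ shows that (3) is within a factor $\kappa(\frac1{m+1})/\kappa(\frac1m)\le32/27$ of optimal.

As an example, take the off-peak spread of 26 cents/kWh used in [1], and an EV that needs four hours of charging during an eight-hour stay. The worst-case value of a perfect forecast is exactly 6.5 cents/kWh.

### B. The main theorem

Without nondeferrable demand, a single demand has no regret under a time-invariant tariff [1]. One might hope that the loss stays small for many demands whose deadlines are all known at the start. In fact it reaches the limit set by Theorem 1.

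**Theorem 3 (Deadlines and rate limits force $1/e$).** *Let the tariff be time invariant and let there be no nondeferrable demand. Fix $\epsilon>0$, an integer $h\ge0$, and $\sigma\ge1$. There exist a finite-state Markov DG process and finitely many demands, all arriving at $t=1$ with a common rate limit and with $f_i=y_i$, such that:*

1. *on every realization, the clairvoyant schedule imports nothing;*
2. *every policy with lookahead $h$ imports at least $(1/e-\epsilon)\sum_i y_i$ in expectation, even if its rate limits are multiplied by $\sigma$.*

Here $P_t(z)=\pi^-z+\Delta[z]^+$, and $\sum_t z_t$ is the same for all feasible schedules. The regret is therefore $\Delta$ times the excess import. Theorems 1–3 together give
$$\sup\frac{\mathrm{VoF}}{\Delta\sum_i f_i}=\frac1e,\qquad \sup_{\text{all }\rho_i\ge1/m}\frac{\mathrm{VoF}}{\Delta\sum_i f_i}=\Big(1-\frac1m\Big)^m\quad(m=2,3,\dots).$$
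The suprema range over tariffs, utilities, supply laws, and deterministic sets of demands with $\sum_i f_i>0$.

The idea behind Theorem 3 is to give later deadlines to groups of chargers with much lower total power. A pulse of DG is useless to a group whose deadline has passed. It is almost useless to a group that is too slow to absorb it. The time and the duration of a pulse thus select a contiguous range of groups. Nesting these ranges in a tree makes the scheduler divide each pulse among groups that are equally likely to need it.

## V. Competitive Ratios

Without nondeferrable demand, the *self-consumption* of a schedule is $A=\sum_t\min\{g_t,\sum_i v_{it}\}$. Let $A^*$ be its maximum in hindsight.

**Proposition 1 (Self-consumption).** *Let the tariff be time invariant and let there be no nondeferrable demand. Suppose that $y_i\ge\rho\,n_i\bar v_i$ for all $i$, for a known $\rho\in[0,1)$. A variant of the ledger policy achieves $A\ge(1-\kappa(\rho))A^*$ on every realization. For $\rho=0$, no causal policy, even a randomized one, guarantees a ratio above $1-1/e$.*

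This has a classical reading. Preemptive jobs run, with migration, on identical machines whose number is revealed at the start of each interval. The optimal competitive ratio for the work done before the deadlines is $1-1/e$, even if all jobs are known and released at the start.

**Proposition 2 (Rate-limited one-way trading).** *A seller has $y$ units and $n$ periods, can sell at most $\bar v$ per period, and sees prices in $[1,\phi]$ online, where $\phi>1$. Suppose that $m:=n\bar v/y>1$, and let $\alpha\in(1,\phi)$ solve*
$$\alpha=m\Big[1-\Big(\frac{\alpha-1}{\phi-1}\Big)^{1/m}\Big]. \tag{4}$$
*The seller can guarantee $1/\alpha$ of the hindsight revenue. If $p=y/\bar v$ and $m$ are integers, this is optimal.*

The ratio in [19] is the root of (4) with $n-p+1$ in place of $m=n/p$. For integers $1<p<n$, that root is strictly larger.

## VI. Conclusion

Foresight is worth at most $1/e$ of the NEM spread per unit of flexible energy, for any number of deferrable demands. Deadlines and rate limits alone can make it worth that much. A procrastination policy with one internal price and one ledger per demand attains the bound without a model of the supply.

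These are worst-case results, and a policy tuned to a particular supply law may do better on that law. The lower bounds use time-invariant tariffs, so (3) need not be tight for a given time-of-use tariff. They also use temporally dependent supply. The horizon in Theorem 3 is roughly doubly exponential in $1/\epsilon$, and the best constant for moderate horizons without nondeferrable demand remains open.

## Appendix A. Proof of Theorems

We begin with three lemmas. In the first two, the window is $\{1,\dots,n\}$ and the demand index is dropped.

**Lemma 1.** *Let $0<f\le n\bar v$ and $\rho=f/(n\bar v)$. Run a ledger of size $f$ and floor $r$ on any $u_1,\dots,u_n\in[0,1]$. Its requests $x_t\in[0,\bar v]$ satisfy:*

*(a) $\sum_t x_t\le n\bar v(1-r^\rho)$, which is at most $f$ if $r\ge\kappa(\rho)$;*

*(b) $\sum_t u_tx_t\ge\sum_t[u_t-r]^+v_t^*$ for every $v^*\in[0,\bar v]^n$ with $\sum_t v_t^*=f$.*

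*Proof.* Let $w_t$ be the ledger at the start of interval $t$.

(a) Put $\zeta_t(s)=\ln\big(\max\{w_t(s),u_t\}/w_t(s)\big)$ for $s\le b$, and $\zeta_t(s)=0$ for $b<s\le\bar v$. By (1),
$$x_t=\int_0^{\bar v}\big(1-e^{-\zeta_t(s)}\big)\,ds.$$
Sorting preserves the integral of $\ln w$, so
$$\sum_t\int_0^{\bar v}\zeta_t(s)\,ds=\int_0^f\ln w_{n+1}(s)\,ds-f\ln r\le f\ln(1/r).$$
The pairs $(t,s)$ have total measure $n\bar v$. Hence the average of $\zeta$ is at most $\rho\ln(1/r)$. The function $1-e^{-\zeta}$ is increasing and concave, and Jensen's inequality gives the bound. If $r\ge\kappa(\rho)$, then $1-r^\rho\le\rho$.

(b) The update in interval $t$ raises $\int w$ by $\int_0^b[u_t-w_t(s)]^+ds=u_tx_t$. Therefore
$$\sum_t u_tx_t=\int_0^f w_{n+1}(s)\,ds-rf.$$
An update is the same as adding $\bar v$ units of value $u_t$ and retaining the $f$ most valuable units. By induction, $w_{n+1}$ consists of the $f$ most valuable units of a pool that holds $f$ units of value $r$ and $\bar v$ units of each value $u_t$.

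One selection from this pool takes $v_t^*$ units of value $u_t$ whenever $u_t>r$ and fills the remainder with units of value $r$. Its total is $rf+\sum_t[u_t-r]^+v_t^*$, which proves (b). ∎

**Lemma 2.** *Consider a demand with $y\le n\bar v$. Let $u_t\in[0,1]$ and $x_t,\tilde x_t\in[0,\bar v]$, with $\sum_t x_t\le y$. Suppose that $\tilde x_t>x_t$ only if $u_t=1$, and $\tilde x_t<x_t$ only if $u_t=0$. Let $v_t$ be the point of $J_t$ nearest to $\tilde x_t$. Then $v$ is feasible and $\sum_t u_tv_t\ge\sum_t u_tx_t$.*

*Proof.* If $0\le y_t\le\theta_t+\bar v$, then $J_t$ is nonempty, and any $v_t\in J_t$ gives $0\le y_{t+1}\le\theta_t$. Feasibility follows by induction, since $\theta_n=0$.

The hypotheses give $u_t\tilde x_t\ge u_tx_t$ and $(1-u_t)\tilde x_t\le(1-u_t)x_t$. If $v=\tilde x$, we are done. Otherwise let $\tau$ be the first interval in which they differ.

If $v_\tau>\tilde x_\tau$, then $y_{\tau+1}=\theta_\tau$, and all later services equal $\bar v$. Thus $v_t\ge\tilde x_t$ for all $t$, and the claim follows.

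If $v_\tau<\tilde x_\tau$, then $y_{\tau+1}=0$, and all later services vanish. Thus $v_t\le\tilde x_t$ for all $t$, and
$$\sum_t u_tv_t=y-\sum_t(1-u_t)v_t\ \ge\ y-\sum_t(1-u_t)x_t\ \ge\ \sum_t u_tx_t.\qquad∎$$

**Lemma 3.** *Let $(g_t)$ have finitely many realizations, and let $\eta>0$. There is a finite-state Markov process $(g_t')$ with $0\le g_t'-g_t\le\eta$ such that, for each $t$, the histories $(g_1,\dots,g_t)$ and $(g_1',\dots,g_t')$ determine each other.*

*Proof.* For each history $(g_1,\dots,g_t)$, choose $g_t'\in[g_t,g_t+\eta]$, with distinct values for distinct histories. Then $g_t'$ determines the entire past, so the process is Markov. ∎

The two processes admit the same policies, with or without lookahead. For any schedule, their total imports differ by at most $T\eta$ and their surpluses by at most $\pi^+T\eta$. It therefore suffices to prove Theorems 2 and 3 for supplies with finitely many realizations.

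### A. Proof of Theorem 1

*1) A clearing price exists.* Let $Z(\nu)$ be the set of net consumptions obtained from the services $v_{it}(\nu)$ and a maximizer of $U_t(\mathbf d)-\nu\mathbf 1^\top\mathbf d$. By A1 and the continuity of $v_{it}(\cdot)$, the sets $Z(\nu)$ are nonempty compact intervals. They are uniformly bounded and have a closed graph.

If $Z(\pi_t^+)$ contains a nonnegative point, or $Z(\pi_t^-)$ contains a nonpositive point, then (2) can be met there. Otherwise the closed sets $\{\nu:\max Z(\nu)\ge0\}$ and $\{\nu:\min Z(\nu)\le0\}$ are both nonempty and cover $[\pi_t^-,\pi_t^+]$. They must intersect, and $0\in Z(\nu)$ at a common point.

Step 2 preserves (2). Every service lies in $J_{it}$, so every deadline is met.

*2) The regret separates.* Let stars denote a hindsight optimum. By (2), $P_t(z_t)=\nu_tz_t$, whereas $P_t(z_t^*)\ge\nu_tz_t^*$. Also
$$U_t(\mathbf d_t^*)-\nu_t\mathbf 1^\top\mathbf d_t^*\le U_t(\mathbf d_t)-\nu_t\mathbf 1^\top\mathbf d_t.$$
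Write $u_t=u(\nu_t)$. Summing over $t$, and using $\sum_t v_{it}=\sum_t v_{it}^*$, gives
$$W^*-W\le\sum_i\sum_t\nu_t(v_{it}-v_{it}^*)=\Delta\sum_i\sum_t u_t(v_{it}^*-v_{it}). \tag{5}$$
Lemmas 1 and 2 hold for every sequence $(u_t)$, so it does not matter that the prices depend on the demands.

*3) Light demands.* Let $x_t$ be the requests of a light demand $i$ at the clearing prices, and put $r=\kappa(\rho_i)$. Lemma 1(a) gives $\sum_t x_t\le y_i$.

Set $\tilde x_t=v_{it}$ if Step 2 changed the service, and $\tilde x_t=x_t$ otherwise. A service is lowered only when $u_t=0$. In that case it was above $\min J_{it}$, and hence at most $x_t$, so $\tilde x_t<x_t$. Likewise, a service is raised only when $u_t=1$, and then $\tilde x_t>x_t$. Lemma 2 therefore applies. With Lemma 1(b), it gives
$$\sum_t u_tv_{it}\ \ge\ \sum_t[u_t-r]^+v_{it}^*\ \ge\ \sum_t u_tv_{it}^*-rf_i. \tag{6}$$

*4) Heavy demands.* If $f_i=0$, there is only one feasible schedule, and the demand contributes nothing to (5). Otherwise put $\hat v_t=\bar v_i-v_{it}$, $\hat v_t^*=\bar v_i-v_{it}^*$, and $\hat u_t=1-u_t$ on the window.

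The amounts $\hat v_t$ serve a light demand of size $f_i$, whose remaining energy is $\hat y_t=\theta_{it}+\bar v_i-y_{it}$. The map $v\mapsto\bar v_i-v$ takes $J_{it}$ onto
$$\big[\,[\hat y_t-\theta_{it}]^+,\ \min\{\bar v_i,\hat y_t\}\,\big],$$
and it exchanges the two cases of Step 2. Hence (6) holds for the hatted variables, and
$$\sum_t u_t(v_{it}^*-v_{it})=\sum_t\hat u_t(\hat v_t^*-\hat v_t)\le\kappa(\rho_i)f_i.$$

Substituting the bounds for both kinds of demand into (5) proves (3). ∎

### B. Proof of Theorem 2

*1) Turning supply into prices.* Take $U(d)=\pi^+d-\Delta d^2/(2\bar d)$ on $[0,\bar d]$. Let $H(\gamma)=\max_d\{U(d)-P(d-\gamma)\}$, so that the best stage surplus with service $v$ is $H(g_t-v)$.

The maximizing $d$ is the point of $[0,\bar d]$ nearest to $\gamma$. Hence $H'$ is $(\Delta/\bar d)$-Lipschitz, and $H'(\bar du)=\pi^+-\Delta u$ for $u\in[0,1]$. If $g_t=\bar du_t$, the best surplus of a feasible service schedule is
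$$C+\Delta\sum_t u_tv_t,$$
up to an error of at most $n\Delta\bar v^2/(2\bar d)$. Here $C$ depends on the realization but not on the schedule.

For a heavy demand, take $g_t=\bar d(1-u_t)$ instead. The same formula then holds with $\bar v-v_t$ in place of $v_t$. Since $\bar d$ can be arbitrarily large, it remains to bound the regret in $\sum_t u_tv_t$ subject to $0\le v_t\le\bar v$ and $\sum_t v_t=f$.

*2) The discounts.* Put $\beta=1-1/m$. Let $K\in\{1,\dots,m\}$ satisfy $\Pr(K\ge k)=\beta^{k-1}$. Define $M_k=\beta^{m-k}$ if $k\le K$, and $M_k=0$ otherwise. This is a nonnegative martingale with mean $\beta^{m-1}$.

Place $m$ blocks of $p$ intervals in the window, separated by gaps of $h$ intervals. Set $u_t=M_k$ in block $k$, and $u_t=0$ outside the blocks.

The service $S_k$ in block $k$ depends only on $M_1,\dots,M_k$ and on the policy's own randomness, because the gap hides the next block. Thus
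$$\mathbb E\sum_k S_kM_k=\mathbb E\Big[M_m\sum_k S_k\Big]\le f\beta^{m-1}.$$
The clairvoyant can place all $f$ units in block $K$. Its expected discount is
$$f\Big(\sum_{k=1}^{m-1}\frac{\beta^{k-1}}{m}\,\beta^{m-k}+\beta^{m-1}\Big)=f(\beta^m+\beta^{m-1}).$$
The difference is at least $f\beta^m$. Taking $\bar d$ large and applying Lemma 3 completes the proof. ∎

### C. Proof of Theorem 3

Choose integers $m,L\ge2$ such that, with $\beta=1-1/m$,
$$\beta^m\ge\frac1e-\frac\epsilon3,\qquad \frac{2\sigma}{L-1}\le\frac\epsilon3 .$$
We first allow unequal rate limits.

*1) Demands.* Take a complete $m$-ary tree with the root at level 1 and $N=m^{m-1}$ leaves at level $m$. It has fewer than $2N$ nodes. Number the leaves from left to right. For a node $a$, let $\mathcal L(a)$ be the set of leaves in its subtree, and let $\ell(a)=\max\mathcal L(a)$.

Give each node an epoch of $2L^N+h$ intervals. Arrange the epochs in depth-first order, with each node before its descendants and subtrees taken from left to right.

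Leaf $j$ is a demand that arrives at $t=1$ and is due at the end of its own epoch. It has $y_j=1$ and $\bar v_j=L^{-j}$. Since $n_j\bar v_j\ge2$, we have $f_j=1$.

*2) Supply.* Each internal node independently *cuts* one uniformly chosen child. A node is *live* if neither it nor any of its ancestors is cut, and *dead* otherwise.

The epoch of a live node $a$ begins with a pulse of constant power that lasts $L^{\ell(a)}$ intervals. The energy of the pulse is $|\mathcal L(a)|/m$ if $a$ is internal, and 1 if $a$ is a leaf. There is no other supply.

*3) The clairvoyant imports nothing.* During the pulse of a live internal node $a$, serve each leaf in the subtree of its cut child at rate $L^{-\ell(a)}$. This respects the rate limits, because these leaves satisfy $j\le\ell(a)$. It completes those $|\mathcal L(a)|/m$ demands and uses exactly the pulse.

Every dead leaf is served once in this way, at the parent of the highest cut node on its path. Every live leaf is served by its own pulse.

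*4) A pulse serves little outside its subtree.* Fix a policy with lookahead $h$ and rate limits $\sigma\bar v_j$. In each interval, attribute the self-consumed DG to the demands in proportion to their services. Let $c_{ja}$ be the amount attributed to demand $j$ during the epoch of $a$, and put $X_j=\sum_a c_{ja}\le1$. The total import is $\sum_j(1-X_j)$.

Demands to the left of $\mathcal L(a)$ expire before the epoch of $a$. Those to the right receive in total at most
$$\sum_{j>\ell(a)}\sigma L^{-j}L^{\ell(a)}\le\frac{\sigma}{L-1}.$$
Summing over the nodes gives
$$\sum_a\sum_{j\notin\mathcal L(a)}c_{ja}\le\frac{2N\sigma}{L-1}\le\frac{N\epsilon}3. \tag{7}$$

*5) Within the subtree, the policy cannot tell who needs the pulse.* Let $D_j$ be the indicator that leaf $j$ is dead, and let $a$ be a node at level $k$.

During the pulse of $a$, the lookahead does not reach the next epoch. The supply observed so far is determined by the cuts made by nodes that precede $a$. Hence $c_{ja}$ depends only on those cuts and on the policy's own randomness. It is zero unless $a$ is live.

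If $a$ is live, a leaf $j\in\mathcal L(a)$ is live exactly when its path avoids $m-k$ further cuts. These are made by $a$ and its descendants, so they are independent of the preceding cuts. Therefore
$$\mathbb E[D_jc_{ja}]=(1-\beta^{m-k})\,\mathbb E[c_{ja}],\qquad j\in\mathcal L(a).$$

The factor vanishes for $k=m$. For $k<m$, the live nodes at level $k$ have $N\beta^{k-1}$ leaves in total, so their pulses carry energy $N\beta^{k-1}/m$. It follows that
$$\mathbb E\sum_a\sum_{j\in\mathcal L(a)}D_jc_{ja}\ \le\ \sum_{k=1}^{m-1}\frac{N\beta^{k-1}}m(1-\beta^{m-k})=N(1-\beta^{m-1})-N\beta^m. \tag{8}$$

Exactly $N(1-\beta^{m-1})$ leaves are dead. Combining this with (7) and (8),
$$\mathbb E\sum_j(1-X_j)\ \ge\ \mathbb E\sum_j D_j(1-X_j)\ \ge\ N\beta^m-\frac{N\epsilon}3\ \ge\ N\Big(\frac1e-\frac{2\epsilon}3\Big).$$

*6) Identical chargers and Markov supply.* Replace demand $j$ by $L^{N-j}$ demands with the same window, each with energy $L^{j-N}$ and rate limit $L^{-N}$. Each copy is light. Summing the services of the copies gives a schedule for demand $j$, and dividing the service of $j$ equally gives a schedule for the copies. Both bounds on imports are therefore unchanged.

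Finally, apply Lemma 3 with $T\eta\le N\epsilon/3$. This only adds supply, so the clairvoyant still imports nothing. Every policy imports at least $N(1/e-\epsilon)$ in expectation, and the total demand is $N$. ∎

## Appendix B. Proof of Propositions

### A. Proof of Proposition 1

Run the ledger policy treating every demand as light, with ledger size $y_i$ and the common floor $r=\kappa(\rho)$. Because $\kappa$ is decreasing, Lemma 1(a) keeps the total request of demand $i$ at most $y_i$. The first inequality of (6) then holds for every feasible $v^*$. Take $v^*$ to attain $A^*$.

Put $V_t=\sum_i v_{it}$, $V_t^*=\sum_i v_{it}^*$, and $\lambda_t=[u_t-r]^+/(1-r)\in[0,1]$. By (2), $\lambda_t=1$ if $V_t<g_t$, and $\lambda_t=0$ if $V_t>g_t$. So $\lambda_t$ is a supergradient of $V\mapsto\min\{g_t,V\}$ at $V_t$. Together with (6), this gives
$$(1-r)(A^*-A)\le\sum_t[u_t-r]^+(V_t^*-V_t)\le\sum_t\min\{u_t,r\}\,V_t .$$
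Whenever $u_t>0$, (2) gives $V_t\le g_t$. The right side is thus at most $rA$, and $A\ge(1-r)A^*$.

For the converse, the instance of Theorem 3 has $A^*=\sum_i y_i$ on every realization, while every causal policy has $\mathbb E A\le(1-1/e+\epsilon)A^*$.

For the machine formulation, measure power in units of the common rate limit, and truncate each job to the length of its window. McNaughton's wrap-around rule [3] realizes any allocation of $g_t$ machines in which no job receives more than one unit. This gives achievability. Before Lemma 3 is applied, all job sizes and supplies in the hard instance are integers in these units. Steps 4 and 5 of its analysis bound the work done from DG without using completion, so the converse also carries over. ∎

### B. Proof of Proposition 2

The left side of (4) minus the right side increases from $1-m<0$ at $\alpha=1$ to $\phi>0$ at $\alpha=\phi$. The root therefore exists and is unique.

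Write each price as $1+(\phi-1)u_t$. Run a ledger of size $y$ and floor $r=(\alpha-1)/(\phi-1)$, and plan to sell $x_t/\alpha$. By Lemma 1(a) and (4), the planned total is at most $n\bar v(1-r^{1/m})/\alpha=y$. Sell the point of $J_t$ nearest to the plan.

Let $\Theta=\sum_t u_tx_t$. By Lemma 2, the revenue is at least $y+(\phi-1)\Theta/\alpha$. By Lemma 1(b), the hindsight revenue is at most
$$y+(\phi-1)(\Theta+ry)=\alpha y+(\phi-1)\Theta .$$
This proves the guarantee.

If $p$ and $m$ are integers, hold the price constant on each of $m$ blocks of $p$ periods. Any seller then induces a seller for the $m$-period problem without a rate limit, with the same revenue and the same hindsight optimum. By [16], the optimal competitive ratio for that problem, with known duration $m$ and prices in $[1,\phi]$, is the root of (4). ∎
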